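\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{r}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bQ}{\mathbf{Q}}
\allowdisplaybreaks

\begin{document}
\title{Short Convergence Proofs for Federated Learning with Compressed Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressing model updates saves traffic in Federated Learning (FL) at some cost in accuracy. Cui, Su, Zhou and Liu quantified this cost, iteration by iteration, in two convergence theorems for FedAvg. We give short, self-contained proofs of both by following a single randomly selected client. For strongly convex losses and two or more local iterations, the progress of a global iteration follows from two tangent inequalities and a sum of odd numbers. It needs no averaged auxiliary model, smoothness, heterogeneity measure or client sampling variance, and the resulting constant is quadratic instead of cubic in the number of local iterations. For non-convex losses, a triangle inequality replaces the usual drift lemma, and one learning rate condition replaces three. The printed strongly convex bound contains two slips in its constants. We correct them and show by example that both corrections are necessary.
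\end{abstract}

\section{Introduction}
In {\em Federated Learning} (FL), many clients train one model while keeping their data at home \cite{mcmahan}. A {\em parameter server} (PS) repeatedly gathers their model updates, and for large models this traffic becomes the bottleneck. Clients therefore compress what they upload, which raises the question of how much error each upload can tolerate.

Cui \emph{et al.} \cite{cui} answered this question with two convergence bounds for FedAvg, one for strongly convex and one for non-convex losses. In both, the compression error of a global iteration is weighted by a power of its learning rate. These weights are the basis of their rate adaptation framework. Their proofs extend the analyses in \cite{li} and \cite{yang}, and import the main estimates on local training from there.

In this paper, we prove both bounds from first principles. The new global model is an average of identically distributed local models, plus centered compression noise, so most of the work can be done on one random client. In the strongly convex case, one might expect this to lose too much, since it discards the variance reduction gained by averaging. In fact, with $E\ge2$ local iterations and gradient bound $G$, the whole error constant of one client is $E^2G^2$. This is no larger than the drift term $2E(E-1)^2G^2$ alone in \cite{cui}. The remaining case $E=1$ is ordinary Stochastic Gradient Descent (SGD). In the non-convex case, the local gradients bound their own size, and a global iteration becomes an SGD step with a small remainder.

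Sec.~\ref{Related} reviews earlier proofs and the ideas we borrow, and Sec.~\ref{Model} fixes the model. The theorems are stated in Sec.~\ref{Analysis}, their proofs are compared with the existing ones in Sec.~\ref{Comparison}, and Sec.~\ref{Conclusion} concludes. Complete proofs are in the appendices.

\section{Related Works}\label{Related}
Two lines of work are relevant: the analysis of model averaging, and the treatment of compression within it.

\subsection{Analyses of Model Averaging}
For strongly convex losses, Stich \cite{stich} and Li \emph{et al.} \cite{li} track the average of all local models after every local iteration and bound the spread of the clients around it. Karimireddy \emph{et al.} \cite{scaffold} instead regard a global iteration as one perturbed gradient step. This requires a learning rate of order $1/(LE)$ for $L$-smooth losses, whereas the schedule of \cite{cui} starts at $1/(4L)$ for every $E$.

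Our strongly convex argument is closest to the analysis of incremental subgradient methods by Nedi\'c and Bertsekas \cite[Lemma~2.1]{nedic}. They compare the loss at each inner iterate with the loss at the start of the cycle, and their errors add up to a perfect square. We apply this device along the path of a random client. Arguing client by client is also known in FL. Jhunjhunwala \emph{et al.} \cite{fedexp} do so for losses with a common minimizer, and Rahimi and Kalogerias \cite{rahimi} do so to obtain an $O(1/\sqrt T)$ rate for projected FedAvg with nonsmooth convex losses. What we add is that this elementary route reaches, and improves, the constants obtained by the smooth analysis in \cite{cui}. We solve the final recursion with polynomial weights, as in \cite{lacoste}.

For non-convex losses, the common template combines the descent argument for SGD \cite{ghadimi} with a recursion for the squared client drift \cite{scaffold,reddi,yang}. The recent analysis of Wang \emph{et al.} \cite{wang} covers more general noise, and reaches its descent inequality through separate lemmas on sampling error, drift and gradient dissimilarity along the local paths. We keep the descent argument, but replace such lemmas by one induction on unsquared norms. Related unsquared drift estimates, for first moments, appear in the stability analysis of Sun \emph{et al.} \cite{sun}.

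\subsection{Analyses of Model Compression}
Unbiased quantizers, such as those of \cite{qsgd,suresh}, add centered noise to a model update. Separating this noise by orthogonality is standard \cite{fedpaq}, and we do the same. Following \cite{cui}, we allow its variance to depend arbitrarily on the client and on the global iteration.

\section{Background and System Model}\label{Model}
This section describes the algorithm analyzed in \cite{cui} and sets up the notation shared by the two proofs.

\subsection{FedAvg with Compressed Updates}
There are $N$ clients with positive weights $p_i$ summing to one. The loss $F_i$ of client $i$ is the average of differentiable sample losses $f(\cdot,\xi)$ over its data. The global loss is $F=\sum_ip_iF_i$, with finite optimal value $F^*$.

Training starts from a fixed $\bw_0\in\mathbb{R}^d$. In global iteration $t$, client $i$ sets $\bw^i_{t,0}=\bw_t$ and computes
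\begin{equation*}
\bw^i_{t,j+1}=\bw^i_{t,j}-\eta_t\bg^i_{t,j},\qquad \bU^i_t=\sum_{j=0}^{E-1}\bg^i_{t,j}.
\end{equation*}
Here $\bg^i_{t,j}$ averages $\nabla f(\bw^i_{t,j},\xi)$ over a batch of $B$ fresh, independent, uniform samples of client $i$. For the analysis, these quantities are defined whether or not $i$ is selected.

The PS draws $i_1,\dots,i_K$ with replacement from the distribution $(p_i)$, independently of the past and of the batches. It receives a compressed version $\widetilde\bU_{t,k}$ of each $\bU^{i_k}_t$ and sets
\begin{equation*}
\bw_{t+1}=\bw_t-\frac{\eta_t}{K}\sum_{k=1}^K\widetilde\bU_{t,k}.
\end{equation*}
Given the past, the batches and the draws, the $K$ compression errors are independent and have mean zero, as in the variance computation of \cite[Appendix~A]{cui}. An upload of client $i$ has mean squared error $J^i_t<\infty$, and we put $J_t=\sum_ip_iJ^i_t$.

\subsection{The View from One Random Client}
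For a random vector $X$, let $\rms{X}=(\Ex\|X\|^2)^{1/2}$, the expectation being over all randomness. This root mean square norm obeys the triangle and Cauchy--Schwarz inequalities. Within a fixed global iteration we use Table~\ref{Notation}.

\begin{table}[h]
\centering
\caption{Notation within Global Iteration $t$}\label{Notation}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$\bw$, $\eta$ & the model $\bw_t$ and the learning rate $\eta_t$\\ \hline
$I$ & the first draw $i_1$, which is independent of $\bw$\\ \hline
$\bx_j$, $\bg_j$ & its local model $\bw^I_{t,j}$ and batch gradient $\bg^I_{t,j}$\\ \hline
$\bV$ & the uncompressed average $\frac1K\sum_k\bU^{i_k}_t$\\ \hline
$\bQ$ & the average error $\frac1K\sum_k(\widetilde\bU_{t,k}-\bU^{i_k}_t)$\\ \hline
\end{tabular}
\end{table}

Thus $\bw_{t+1}=\bw-\eta\bV-\eta\bQ$. Since the compression errors are independent and centered,
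\begin{equation}\label{EQ:Q}
\Ex[\bQ\mid\bw,\bV]=0,\qquad \rms{\bQ}^2=J_t/K.
\end{equation}
The triangle inequality gives
\begin{equation}\label{EQ:Drift}
\rms{\bx_j-\bw}\le\eta\sum_{l<j}\rms{\bg_l}.
\end{equation}
For identically distributed $X_1,\dots,X_K$, independent or not, it also gives
\begin{equation}\label{EQ:Avg}
\rms{(X_1+\dots+X_K)/K}\le\rms{X_1}.
\end{equation}

\section{Convergence Analysis with Compressed Updates}\label{Analysis}
We work under the assumptions of \cite{cui}. In the last two, $\xi$ is a fresh uniform sample of client $i$, and $i$, $t$ and $j<E$ are arbitrary.

\begin{assumption}\label{A:Smooth}
Each $F_i$ is $L$-smooth: its gradient is $L$-Lipschitz, so that $F_i(\bv)\le F_i(\bw)+\ip{\nabla F_i(\bw)}{\bv-\bw}+\frac L2\|\bv-\bw\|^2$ for all $\bv,\bw$.\footnote{Only the inequality is displayed in \cite{cui}, and it is all we use for Theorem~\ref{T:Convex}. The non-convex proof in \cite{cui} uses the Lipschitz property, as do the lemmas it takes from \cite{yang}, and so does ours.}
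\end{assumption}

\begin{assumption}\label{A:Var}
$\Ex\|\nabla f(\bw^i_{t,j},\xi)-\nabla F_i(\bw^i_{t,j})\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{A:G}
$\Ex\|\nabla f(\bw^i_{t,j},\xi)\|^2\le G^2$.
\end{assumption}

Accordingly, a batch gradient has mean squared error at most $\sigma^2/B$ and mean square at most $G^2$.

\subsection{With Strongly Convex Losses}
Suppose that each $F_i$ is $\mu$-strongly convex, and let $\bw^*$ minimize $F$. With $\Gamma_c=F^*-\sum_ip_i\min F_i\ge0$, the constant of \cite{cui} is
\begin{equation*}
\alpha=\frac{E\sigma^2\sum_ip_i^2}{B}+6EL\Gamma_c+2E(E-1)^2G^2+\frac{E^2G^2}{K}.
\end{equation*}
Our proof produces the constant
\begin{equation*}
\alpha_0=\begin{cases}
E^2G^2,& E\ge2,\\
\sigma^2\sum_ip_i^2/B+G^2/K,& E=1.
\end{cases}
\end{equation*}
We have $\alpha_0\le\alpha$, because $E\le2(E-1)^2$ for $E\ge2$.

\begin{theorem}\label{T:Convex}
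Let Assumptions \ref{A:Smooth}--\ref{A:G} hold, and put $\kappa=L/\mu$, $\gamma=8\kappa$ and $\eta_t=\frac{2}{\mu(t+\gamma)}$. For every $T\ge1$,
\begin{multline}\label{EQ:Main1}
\Ex\|\bw_T-\bw^*\|^2\le\\
\frac{4}{\gamma+T}\Big(\frac{\alpha_0}{\mu^2}+\sum_{t=0}^{T-1}\frac{\theta_t\eta_tJ_t}{2K\mu}+2\kappa\|\bw_0-\bw^*\|^2\Big),
\end{multline}
where $\theta_t=1$ for $t<T-1$ and $\theta_{T-1}=\frac{\gamma+T}{\gamma+T-1}\le\frac98$. In particular, the bound holds with $\alpha$ in place of $\alpha_0$.
\end{theorem}

The proof, given in Appendix~\ref{P:Convex}, moves every evaluation of $F_I$ back to the downloaded model. That model is independent of $I$, so $F_I$ averages to $F$ there and heterogeneity never enters.

Theorem~1 of \cite{cui} is printed with $\alpha/\mu$ in place of $\alpha/\mu^2$, and with $\theta_{T-1}=1$. Both are slips in the last equality of its proof. The line before it has $\alpha/\mu^2$, and a factor $\frac{t+\gamma+1}{t+\gamma}$ on {\em every} compression term, so \eqref{EQ:Main1} implies the bound actually derived there. Appendix~\ref{P:Slips} shows that either slip alone makes the statement false. It also shows that the printed formula does follow from our proof when $\mu\ge1$ and $J_{T-1}\le5K\alpha(\gamma+T-1)$.

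\noindent{\bf Remark:} The rate adaptation objective $\sum_t\eta_tJ_t$ of \cite{cui} is unaffected, except that its last weight grows by at most one eighth.

\subsection{With Non-convex Losses}
We now drop convexity. As in \cite{cui}, suppose that $\Ex\|\nabla F_i(\bw_t)-\nabla F(\bw_t)\|^2\le\Gamma_n$ for all $i$ and $t$.

\begin{theorem}\label{T:Nonconvex}
Let Assumptions \ref{A:Smooth} and \ref{A:Var} hold, and let $0<\eta_t\le\frac1{5LE}$. For every $T\ge1$,
\begin{equation}\label{EQ:Main2}
\frac E2\sum_{t=0}^{T-1}\eta_t\Ex\|\nabla F(\bw_t)\|^2\le F(\bw_0)-F^*+\sum_{t=0}^{T-1}\phi_t,
\end{equation}
where
\begin{equation*}
\phi_t=\frac{L\eta_t^2}{2}\Big(\frac{J_t}{K}+E^2\sigma^2+\frac{E^2\Gamma_n}{K}\Big)+\frac52L^2E^3\eta_t^3\Gamma_n.
\end{equation*}
In particular, if $\eta_t$ is non-increasing and $0<c\le\frac12$, then
\begin{equation}\label{EQ:Cui2}
\min_{0\le t<T}\Ex\|\nabla F(\bw_t)\|^2\le\frac{F(\bw_0)-F^*+\sum_{t<T}\Phi_t}{c\,\eta_{T-1}TE},
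\end{equation}
where
\begin{multline*}
\Phi_t=\frac{L\eta_t^2}{2}\Big(J_t+E^2\sigma^2+\frac{3E^2\Gamma_n}{K}\Big)\\
+(\sigma^2+6E\Gamma_n)\Big(\frac{5NE^2L^2\eta_t^3\sum_ip_i^2}{2}+\frac{15E^3L^3\eta_t^4}{2K}\Big).
\end{multline*}
\end{theorem}

The proof, given in Appendix~\ref{P:Nonconvex}, rests on the fact that local gradients stay within twice their initial bound during a global iteration.

Inequality \eqref{EQ:Cui2} is Theorem~2 of \cite{cui} with its terms collected. There, $c$ is specified in the proof and is less than $\frac12$, and $\eta_t\ge\eta_{T-1}$ is used implicitly. That theorem requires $\eta_t\le\frac1{8LE}$ and two more conditions, involving $K$ and $N$, which we do not need.

\noindent{\bf Remark:} The objective $\sum_t\eta_t^2J_t$ of \cite{cui} is unchanged, and its coefficient improves by a factor of $K$.

\section{Comparison of the Proofs}\label{Comparison}
Table~\ref{Steps} lists the steps of the proofs in \cite{cui}, including the imported ones, and what takes their place. No result from the literature on FL is invoked in our appendices.

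\begin{table}[h]
\centering
\caption{Steps of the Earlier Proofs and Their Replacements}\label{Steps}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|m{4.3cm}|m{3.4cm}|}
\hline
In \cite{cui}, using \cite{li,yang} & Here\\ \hline
\multicolumn{2}{|c|}{Strongly convex losses, $E\ge2$}\\ \hline
Two averaged auxiliary sequences & One actual client\\ \hline
One-step lemma with smoothness, $\Gamma_c$ and the spread of the clients & Convexity twice, and \eqref{EQ:Drift}\\ \hline
Batch variance & Not needed\\ \hline
Client sampling variance & Not needed\\ \hline
\multicolumn{2}{|c|}{Non-convex losses}\\ \hline
Recursion for the squared drift & Induction on \eqref{EQ:Drift}\\ \hline
Second moments of sampled sums of gradients along local paths & Sampling variance at the single point $\bw_t$\\ \hline
Polarization, with a negative square kept for later cancellation & Cauchy--Schwarz\\ \hline
\end{tabular}
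\end{table}

The shortcut has a limit. Inequality \eqref{EQ:Avg} ignores the averaging of batch noise across clients, so it cannot yield the linear speedup in $K$ found in \cite{scaffold,yang,wang}. The bounds of \cite{cui} have no such speedup in the cases where we use it.

\section{Conclusion}\label{Conclusion}
The two convergence bounds behind adaptive compression in FL can be proved by following one random client. The proofs use only convexity or smoothness, orthogonality of centered noise, and elementary norm inequalities. They also give smaller constants, allow larger learning rates in the non-convex case, and identify two necessary corrections to the printed strongly convex bound.

\appendices
\section{Proof of Theorem~\ref{T:Convex}}\label{P:Convex}
Let $\Delta_t=\rms{\bw_t-\bw^*}^2$. We first show that
\begin{equation}\label{EQ:Round}
\rms{\bw-\eta\bV-\bw^*}^2\le(1-\eta\mu)\Delta_t+\eta^2\alpha_0.
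\end{equation}

\emph{Case $E\ge2$.} Convexity of $F_I$, first at $\bx_j$ and then at $\bw$, gives
\begin{multline*}
\ip{\nabla F_I(\bx_j)}{\bx_j-\bw^*}\ge F_I(\bx_j)-F_I(\bw^*)\\
\ge F_I(\bw)-F_I(\bw^*)+\ip{\nabla F_I(\bw)}{\bx_j-\bw}.
\end{multline*}
Take expectations. The left side becomes $\Ex\ip{\bg_j}{\bx_j-\bw^*}$. Since $I$ is independent of $\bw$, the difference on the right becomes $\Ex F(\bw)-F^*\ge\mu\Delta_t/2$. The last term becomes at least $-\eta jG^2$, because $\rms{\nabla F_I(\bw)}\le\rms{\bg_0}\le G$ and $\rms{\bx_j-\bw}\le\eta jG$ by \eqref{EQ:Drift}. Expanding the square of $\bx_j-\bw^*-\eta\bg_j$ therefore yields
\begin{equation*}
\rms{\bx_{j+1}-\bw^*}^2\le\rms{\bx_j-\bw^*}^2-\eta\mu\Delta_t+(2j+1)\eta^2G^2.
\end{equation*}
The first $E$ odd numbers sum to $E^2$, so
\begin{equation*}
\rms{\bx_E-\bw^*}^2\le(1-E\eta\mu)\Delta_t+\eta^2E^2G^2.
\end{equation*}
As $\bw-\eta\bV$ is the average of $K$ vectors distributed like $\bx_E$, \eqref{EQ:Avg} gives \eqref{EQ:Round}.

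\emph{Case $E=1$.} This is the usual SGD estimate. Put $\bar\bU=\sum_ip_i\bU^i_t$. The vector $\bar\bU-\nabla F(\bw)$ is centered given $\bw$, and has mean square at most $\sigma^2\sum_ip_i^2/B$ since the batches are independent. The vector $\bV-\bar\bU$ is centered given $\bw$ and the batches, and has mean square at most $G^2/K$ since the draws are independent. Hence
\begin{equation*}
\rms{\bw-\eta\bV-\bw^*}^2\le\rms{\bw-\eta\nabla F(\bw)-\bw^*}^2+\eta^2\alpha_0.
\end{equation*}
Assumption~\ref{A:Smooth} at $\bv=\bw-\nabla F(\bw)/L$ gives $\|\nabla F(\bw)\|^2\le2L(F(\bw)-F^*)$. With strong convexity, this gives
\begin{multline*}
\|\bw-\eta\nabla F(\bw)-\bw^*\|^2\le(1-\eta\mu)\|\bw-\bw^*\|^2\\
-2\eta(1-L\eta)(F(\bw)-F^*).
\end{multline*}
Since $L\eta\le\frac14$, \eqref{EQ:Round} follows.

\emph{Summation.} Write $s_t=t+\gamma$ and $S=T+\gamma$. By \eqref{EQ:Q} and \eqref{EQ:Round},
\begin{equation*}
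\Delta_{t+1}\le\frac{s_t-2}{s_t}\Delta_t+\frac{4}{\mu^2s_t^2}\Big(\alpha_0+\frac{J_t}{K}\Big).
\end{equation*}
After multiplication by $s_t(s_t-1)$ this telescopes. With $P=(S-1)(S-2)/S$, the result is
\begin{multline}\label{EQ:Tele}
PS\Delta_T\le(\gamma-1)(\gamma-2)\Delta_0\\
+\frac4{\mu^2}\sum_{t=0}^{T-1}\frac{s_t-1}{s_t}\Big(\alpha_0+\frac{J_t}{K}\Big).
\end{multline}
We have $P\ge S-3$, $T\ge1$ and $\gamma\ge8$. Thus $P$ is at least $\gamma-2$, at least $T$, and at least $s_t-1$ for $t<T-1$, while $s_{T-1}-1=\theta_{T-1}P$. Dividing by $P$ gives
\begin{equation*}
S\Delta_T\le\gamma\Delta_0+\frac{4\alpha_0}{\mu^2}+\sum_{t=0}^{T-1}\frac{4\theta_tJ_t}{K\mu^2s_t}.
\end{equation*}
This is \eqref{EQ:Main1}, because $\gamma=8\kappa$ and $1/(\mu s_t)=\eta_t/2$. \qed

\section{Proof of Theorem~\ref{T:Nonconvex}}\label{P:Nonconvex}
Fix $t$, and put
\begin{gather*}
\bh=\nabla F(\bw),\qquad R^2=\rms{\bh}^2+\Gamma_n+\sigma^2,\\
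a=LE\eta\le\tfrac15,\qquad \rho=a(1-1/E).
\end{gather*}

\emph{One client.} Write $\bg_j=\bh+\bs+\be_j+\br_j$, where
\begin{gather*}
\bs=\nabla F_I(\bw)-\bh,\qquad \be_j=\bg_j-\nabla F_I(\bx_j),\\
\br_j=\nabla F_I(\bx_j)-\nabla F_I(\bw).
\end{gather*}
The vector $\bs$ is centered given $\bw$, and $\be_j$ is centered given $\bw$, all the draws and the earlier batches. So $\bh,\bs,\be_0,\dots,\be_{E-1}$ are orthogonal in mean square, and $\rms{\bg_j}\le R+\rms{\br_j}$. If $\rms{\bg_l}\le2R$ for all $l<j$, then smoothness and \eqref{EQ:Drift} give
\begin{equation}\label{EQ:Rem}
\rms{\br_j}\le2L\eta jR\le R,
\end{equation}
and hence $\rms{\bg_j}\le2R$. By induction, \eqref{EQ:Rem} holds for all $j<E$.

\emph{Averaging.} Average the decomposition over the $E$ local iterations and the $K$ draws. This gives $\bV/E=\bz+\bar\br$ with $\bz=\bh+\bar\bs+\bar\be$, whose three terms are again orthogonal. Independence of the draws gives $\rms{\bar\bs}^2\le\Gamma_n/K$. Orthogonality of the $\be_j$ and \eqref{EQ:Avg} give $\rms{\bar\be}^2\le\sigma^2/E$. Averaging \eqref{EQ:Rem} bounds $\bar\br$, and we obtain
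\begin{equation*}
\rms{\bz}^2\le\rms{\bh}^2+\frac{\Gamma_n}{K}+\frac{\sigma^2}{E}\le R^2,\qquad \rms{\bar\br}\le\rho R.
\end{equation*}

\emph{Descent.} By smoothness and \eqref{EQ:Q},
\begin{equation*}
\Ex F(\bw_{t+1})\le\Ex F(\bw)+\frac{L\eta^2J_t}{2K}+\eta EA,
\end{equation*}
where $A=-\rms{\bh}^2-\Ex\ip{\bh}{\bar\br}+\frac a2\rms{\bz+\bar\br}^2$. Cauchy--Schwarz and $\rho\le a\le1$ give
\begin{align*}
-\Ex\ip{\bh}{\bar\br}&\le\tfrac14\rms{\bh}^2+a\rho R^2,\\
\rms{\bz+\bar\br}^2&\le\rms{\bz}^2+3\rho R^2.
\end{align*}
Consequently,
\begin{align*}
A&\le-\frac34\rms{\bh}^2+\frac a2\Big(\rms{\bh}^2+\frac{\Gamma_n}{K}+\frac{\sigma^2}{E}+5\rho R^2\Big)\\
&\le-\frac12\rms{\bh}^2+\frac a2\Big(\sigma^2+\frac{\Gamma_n}{K}+5a\Gamma_n\Big).
\end{align*}
In the second line we expanded $R^2$ and used $5\rho\le1-1/E$, $a\le\frac14$ and $\rho\le a$. Substituting $a=LE\eta_t$, we get
\begin{equation*}
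\Ex F(\bw_{t+1})\le\Ex F(\bw_t)-\frac{\eta_tE}{2}\Ex\|\nabla F(\bw_t)\|^2+\phi_t.
\end{equation*}
Summing over $t$ proves \eqref{EQ:Main2}. Finally, $N\sum_ip_i^2\ge1$ gives $\phi_t\le\Phi_t$ term by term, and \eqref{EQ:Cui2} follows from $\frac12\sum_{t<T}\eta_t\ge c\,\eta_{T-1}T$. \qed

\section{The Two Corrections}\label{P:Slips}
This appendix concerns only the printed form of \cite[Theorem~1]{cui}. It is not used in the proofs above.

\emph{Both corrections are necessary.} Fix an integer $\lambda\ge0$, and take $d=E=B=1$ and $N=K=\lambda+2$ with equal weights. Every client holds the samples $\xi=\pm1$, with $f(w,\xi)=\frac\mu2(w-\xi)^2$. Start at $w_0=w^*=0$. Then $L=\sigma=\mu$, $\Gamma_c=0$, $\gamma=8$ and $\eta_0=1/(4\mu)$.

At $t=0$, let the compressor add $\pm\mu\sqrt{\lambda K}$ with a fair independent sign, and let all later uploads be exact. Then $4w_1$ is an average of $K$ fair signs, any two of which coincide or are independent given the draws, plus independent centered noise of variance $\lambda$. Thus
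\begin{equation*}
\frac{1/K+\lambda}{16}\le\Ex w_1^2\le\frac{1+\lambda}{16}.
\end{equation*}
Each later model is a convex combination of its predecessor and $\pm1$, so $\Ex w_t^2\le1+\lambda$ for all $t$. Assumption~\ref{A:G} therefore holds with $G^2=(\lambda+2)\mu^2$, and $\alpha\le2\mu^2$. At $T=1$ the printed bound would give
\begin{equation*}
\frac{1/K+\lambda}{16}\le\frac49\Big(2\mu+\frac\lambda8\Big).
\end{equation*}
This fails for $\lambda=0$ and $\mu=1/100$, where $\theta_0$ plays no role. It also fails for $\lambda=144$ and $\mu=1$, where the power of $\mu$ plays no role.

\emph{When the printed form holds.} Divide \eqref{EQ:Tele} by $P$. The terms containing $\alpha_0$ total at most $\frac{4\alpha}{\mu^2}\cdot\frac TP$. Since $P-T\ge5$ and $P\le S-1$, this is below $\frac{4\alpha}{\mu^2}$ by at least $\frac{20\alpha}{\mu^2(S-1)}$. Replacing $\theta_{T-1}$ by $1$ lowers the right side by $\frac{4J_{T-1}}{K\mu^2(S-1)^2}$, which this margin covers if $J_{T-1}\le5K\alpha(S-1)$. If also $\mu\ge1$, then $\alpha/\mu^2\le\alpha/\mu$ and the printed formula follows.

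\end{document}
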